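# Stochastic transitions to any prescribed memory in a lightly loaded Hopfield model with common external input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an input that is the same for all neurons can decide which memory a network retrieves. We study the Hopfield model with $N$ synchronously updated neurons, $3\le p\le N^{1/30}$ random patterns, and independent Gaussian noise of fixed standard deviation $0<\Delta<\sqrt{2/(\pi e)}$. In the macroscopic description ($N=\infty$), no common input can change which memory has the largest overlap. We prove that a large finite network behaves differently. With high probability, for each stored pattern there is a bounded common input that takes the network from any initial state to that pattern, in a time polynomial in $p$ and $\log N$. The input is a random train of designed pulses, and retrieval is read at the ends of the pulses. It uses no feedback. It depends on the patterns only through two numbers: the number of active neurons in the target and the sum of all synaptic connections. With the same bound on the input, switching between memories requires at least of order $\log N$ steps.

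**Keywords:** common external input, associative memory, stochastic transition, controllability, finite-size fluctuation

## 1. Introduction

An input shared by many neurons correlates their firing [1], and it is natural to ask what function this correlation serves. Aoyagi and Aoki [2] found that synchronous spikes can move a network from one attractor to the next. Kawamura and Okada [3] reduced this effect to a single scalar added to every local field. Using a recurrence for the overlaps and simulations, they showed that this common input causes transitions that independent noise does not. They also found, empirically, a waveform that controls the transitions. Low-dimensional correlated variability has since been used to explain the timing of action sequences [4].

In these works the destination is written in the synapses. It is the successor given by cross-correlation connections, or the mixture given by a hierarchy of patterns. In the model of Recanatesi *et al.* [5], oscillating global inhibition causes transitions, and accidental differences in the sizes and intersections of the patterns decide where they lead. Other schemes choose the destination with signals that distinguish neurons or patterns [6–8]. In control theory, Sontag and Sussmann [9] proved that continuous-time networks with tanh units are controllable when the rows of the input matrix are nonzero and distinct up to sign. A common input makes all the rows equal.

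In this paper, we ask whether the common input can itself choose the destination. We take the model of [3] without its cross-correlation connections, so that the connections are Hebbian and no pattern is preferred. The macroscopic theory then says that the choice is impossible (Proposition 1). We prove that it is possible for every memory of a large finite network, provided that $3\le p\le N^{1/30}$ and $0<\Delta<\sqrt{2/(\pi e)}$ (Theorem 1). The time course of one scalar can therefore replace a spatial cue. We know of no earlier result of this kind, even for three patterns.

Random patterns differ slightly in their numbers of active neurons, and we use these numbers as addresses. A pulse first shrinks the overlaps until the differences matter, and then amplifies them. It next holds the network at the input where retrieval states lose stability. The target survives this test, and every other memory fails it for one of the two signs of the pulse. Independent noise then starts a new retrieval, and the process repeats until the target is found.

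The sensitivity of a globally driven network to accidental differences between patterns appears in [5]. Using small inhomogeneities to steer many systems with one signal is the principle of ensemble control [10]. Our proof uses neither result. It relies only on standard probabilistic tools, including the concentration inequalities in [11].

Section 2 describes the model, develops its theory, and states the results. Section 3 analyzes each part of a pulse and proves the theorem. Section 4 gives the conclusion.

## 2. Autoassociative memory model with common external input

### 2.1 Model

The states $x_i^t=\pm1$ are updated synchronously by

$$
x_i^{t+1}=\operatorname{sgn}\Big(\sum_{j\ne i}J_{ij}x_j^t+\zeta_i^t+\eta^t\Big),\qquad J_{ij}=\frac1N\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu . \tag{1}
$$

The $\xi_i^\mu$ are independent uniform signs, the $\zeta_i^t$ are independent $\mathcal N(0,\Delta^2)$ variables, and $\eta^t$ is the common input. With $\xi_i=(\xi_i^1,\dots,\xi_i^p)$, the overlaps and the scaled magnetizations of the patterns are

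$$
m^t=\frac1N\sum_i\xi_ix_i^t,\qquad a=\frac1{\sqrt N}\sum_i\xi_i .
$$

Throughout, $\Delta$ is fixed, $P$ is an integer scale parameter, and

$$
0<\Delta<\sqrt{2/(\pi e)}\approx0.484,\qquad p\ge3,\qquad \max(p,\log N)\le P\le N^{1/30}. \tag{2}
$$

Positive constants $c,C$ depend only on $\Delta$ and may change from line to line. We take $N$ large in terms of $\Delta$. The symbol $\tilde O$ hides powers of $\log P$, and $|\cdot|$ is the Euclidean norm.

Put $f(x)=\operatorname{erf}(x/\sqrt2\Delta)$. This function is strictly concave for $x>0$, and $f'(0)>\sqrt e$. It therefore has a unique positive fixed point $m_*$. A *memory* is one of the $2p$ signed basis vectors $\chi=\pm e_\mu$, representing $\pm\xi^\mu$. A state *retrieves* $\chi$ if

$$
|m-m_*\chi|\le N^{-1/3}.
$$

Permuting the patterns or reversing their signs leaves (1) unchanged, and we do so freely.

### 2.2 Theory

#### 2.2.1 Without finite-size fluctuations ($N=\infty$)

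Let $\langle\cdot\rangle$ denote the average over uniform $\xi\in\{\pm1\}^p$, and put $X=\xi\cdot m$. The macroscopic recurrence of [3] is $m\mapsto\Phi^\eta(m)$, where

$$
\Phi^\eta(m)=\langle\xi f(X+\eta)\rangle=\langle\xi g_\eta(X)\rangle,\qquad g_\eta(x)=\tfrac12[f(x+\eta)+f(x-\eta)]. \tag{3}
$$

The function $g_\eta$ is odd and strictly increasing. Also, $\partial_\eta g_\eta(x)<0$ for $x,\eta>0$.

We need three formulas. Averaging over $\xi^\mu,\xi^\nu$, as in the familiar decoupling of the two-pattern model, gives

$$
\Phi^\eta_\mu\pm\Phi^\eta_\nu=\langle g_\eta(m_\mu\pm m_\nu+Z)\rangle,\qquad Z=\sum_{\lambda\ne\mu,\nu}m_\lambda\xi^\lambda . \tag{4}
$$

Averaging over $\xi^\nu$ and using the trapezoid rule gives

$$
\Phi^\eta_\nu=m_\nu\big[\langle g_\eta'(X)\rangle+O(m_\nu^2)\big]. \tag{5}
$$

For a memory $\chi$, write $\delta=\delta_\parallel\chi+\delta_\perp$ with $\delta_\perp\perp\chi$. Taylor expansion gives

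$$
\Phi^\eta(x\chi+\delta)=g_\eta(x)\chi+g_\eta'(x)\delta+\tfrac12g_\eta''(x)\big(|\delta|^2\chi+2\delta_\parallel\delta_\perp\big)+O(|\delta|^3). \tag{6}
$$

The remainder is uniform in $p$, by Bessel's inequality $|\langle\xi F\rangle|^2\le\langle F^2\rangle$ and the bound $\langle(\xi\cdot\delta)^6\rangle\le15|\delta|^6$.

We next locate the input at which retrieval states lose stability.

**Lemma 1.** *There are $\eta_c\in(0,2)$, $h\in(0,m_*)$ and $r_0>0$ such that $g=g_{\eta_c}$ has the following properties.*

*(a) For $x\ge0$ we have $g(x)\le x$, with equality only at $0$ and $h$. Moreover $g'(0)<1$, $g'(h)=1$, and $\gamma:=-g''(h)/2>0$.*

*(b) For $h-r_0\le y\le h$ and every real $z$,*
$$\tfrac12[g(y+z)+g(y-z)]\le y-c(h-y)^2 .$$

*Proof.* (a) By (2), $f'(\Delta)>1$. Also $f'(1)\le\sqrt{2/(\pi e)}<1/2$. Hence $f'(\eta_*)=1$ for some $\eta_*\in(\Delta,1)$, and $f'''(\eta_*)>0$. The continuous function $\Gamma(\eta)=\sup_{x>0}g_\eta(x)/x$ thus exceeds $1$ at $\eta_*$. On the other hand,

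$$
g_2(x)\le x/2\qquad(0\le x\le1), \tag{7}
$$

and $g_2<1$, so $\Gamma(2)<1$. Choose $\eta_c\in(\eta_*,2)$ with $\Gamma(\eta_c)=1$. Since $g'(0)<1$, the supremum is attained at some $h>0$, where $g(h)=h$ and $g'(h)=1$. From $h<f(h)$ we get $h<m_*$.

Put
$$\phi(x)=\log g'(x)=\text{const}-x^2/2\Delta^2+\log\cosh(\eta_cx/\Delta^2).$$
Then $\phi(0)<0$, $\phi'(0)=0$, and $\phi'''<0$ on $(0,\infty)$. As $g(h)=h$, the function $\phi$ is positive somewhere in $(0,h)$. So $\phi$ first increases and then decreases. Its positive zeros are $h$ and one point $x_1<h$, and $\phi'<0$ on $[h,\infty)$. This proves that $h$ is unique and that $\gamma>0$.

(b) Let $q(x)=x-g(x)$. Its maximum on $[0,h]$ is $q(x_1)$, and it is convex and increasing on $[h,\infty)$.

With $x_0=(x_1+h)/2$, the function $u\mapsto\phi(x_0+u)-\phi(x_0-u)$ is concave on $[0,x_0]$. It vanishes at $0$ and at $(h-x_1)/2$, so it is nonpositive beyond the latter point. Thus $q'(h+u)\ge q'(x_1-u)$ for $0\le u\le x_1$. Integration gives $q(h+x_1)\ge q(x_1)$.

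Take $r_0=(h-x_1)/4$ and $z\ge0$. We bound $Q=q(y+z)+q(y-z)$ in four cases.

- If $y-z\ge h/4$, then $Q\ge q(y-z)\ge c(h-y)^2$ by (a).
- If $0\le y-z<h/4$, then $Q\ge q(5h/4)>0$.
- If $0<z-y\le h$, then $Q\ge q(h+x_1+r_0)-q(h+x_1)>0$.
- If $z-y>h$, then convexity gives $Q\ge q(h+2y)\ge q(2h)>0$. ∎

#### 2.2.2 With finite-size fluctuations ($N<\infty$)

Set

$$
\varepsilon=\frac{p\log N}{\sqrt N}=\tilde O(P^{-14}),\qquad \rho_1=5\sqrt{\frac{\log P}N},\qquad \rho_2=\frac{\log P}{\sqrt N},
$$

and let $R^\eta(m)=N^{-1}\sum_i\xi_if(\xi_i\cdot m+\eta)-\Phi^\eta(m)$. We call the patterns *typical* if the following hold.

- **(T1)** $\|N^{-1}\sum_i\xi_i\xi_i^T\|\le2$, and $R^\eta$ is $(\varepsilon/\sqrt p)$-Lipschitz on $|m|\le2$ for every $|\eta|\le2$.
- **(T2)** The empirical mean of each product of one, two or three distinct entries of $\xi_i$ has modulus at most $\rho_1$. In particular, $|a_\nu|\le\log P$.
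- **(T3)** The $2p$ numbers $a\cdot\chi$ are at mutual distance at least $1/(P^2\log P)$, and at least three indices satisfy $|a_\nu|\ge1/\log P$.

**Lemma 2.** *The patterns are typical with probability at least $1-C/\log P$.*

*Proof.* For a unit vector $v$, the variables $(v\cdot\xi_i)^2f'(\xi_i\cdot m+\eta)$ have bounded subexponential norm. By Bernstein's inequality, $|v^T\nabla R^\eta(m)v|$ exceeds $\varepsilon/(2\sqrt p)$ with probability at most $2\exp(-cp\log^2N)$. This quadratic form is $Cp^{3/2}$-Lipschitz in $(v,m,\eta)$, and a net of mesh $1/N$ has at most $(CN)^{2p+1}$ points. Since $\nabla R^\eta$ is symmetric, a union bound gives the Lipschitz estimate. Replacing $f'$ by $1$ gives the rest of (T1).

Hoeffding's inequality gives (T2). For (T3), each of $a_\nu$ and $a_\mu\pm a_\nu$ lies in $[-d,d]$ with probability at most $C(d+N^{-1/2})$. Apply this to all indices and pairs with $d=1/(P^2\log P)$, and to $a_1,a_2,a_3$ with $d=1/\log P$. ∎

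From now on the patterns are typical and $|\eta^t|\le2$. By (T1), $|N^{-1}\sum_i\xi_iy_i|\le\sqrt2\max_i|y_i|$ for any numbers $y_i$. In particular, $|m^t|\le\sqrt2$.

The recurrent field in (1) is $\xi_i\cdot m^t-(p/N)x_i^t$. With $\eta=\eta^t$, we therefore have

$$
\begin{aligned}
m^{t+1}&=\Phi^\eta(m^t)+R^\eta(m^t)+w^t+O(p/N)\\
&=\Phi^\eta(m^t)+f(\eta)\,a/\sqrt N+w^t+O(\varepsilon|m^t|+p/N).
\end{aligned} \tag{8}
$$

Given the past, each coordinate of $w^t$ is centered and subgaussian with variance proxy $1/N$.

For $\rho\in\{\rho_1,\rho_2\}$, call a step *$\rho$-quiet* if $\|w^t\|_\infty\le\rho$. Any $2P^7$ consecutive steps are all $\rho_1$-quiet with probability $1-o(1)$. They are all $\rho_2$-quiet with probability at least $1-e^{-c\log^2P}$. In a $\rho$-quiet step, for every pair $\mu\ne\nu$,

$$
|m^{t+1}-\Phi^\eta(m^t)|\le C\varepsilon,\qquad
\|m^{t+1}-\Phi^\eta(m^t)\|_\infty\le C\Big(\rho+\varepsilon\max_{\lambda\ne\mu,\nu}|m^t_\lambda|\Big). \tag{9}
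$$

To see the second bound, first let $m$ be supported on $\{\mu,\nu\}$. Expand $f(\xi\cdot m+\eta)$ in $1,\xi^\mu,\xi^\nu,\xi^\mu\xi^\nu$. Then (T2) gives $\|R^\eta(m)\|_\infty\le4\rho_1$. The Lipschitz bound in (T1) accounts for the other coordinates of $m$.

### 2.3 Results

We begin with what a common input cannot do.

**Proposition 1.** *(a) Under the recurrence (3), with arbitrary inputs, the sign of each $m_\mu\pm m_\nu$ is conserved. Hence the memory with the largest overlap never changes.*

*(b) Assume (2), typical patterns and $|\eta^t|\le2$. The input may depend on the past. With probability at least $1-e^{-c\log^2P}$, a network that retrieves one memory retrieves no other in the next $c\log N$ steps.*

*Proof.* Since $Z$ is symmetric, $\langle g_\eta(y+Z)\rangle=\frac12\langle g_\eta(Z+y)-g_\eta(Z-y)\rangle$. This has the sign of $y$, so (4) proves (a).

For $|\eta|\le2$ and $0\le y\le2$, the same expression is at least $cy$, because $|Z|\le4$ with probability at least $3/4$. Start from a state that retrieves $e_1$. In $\rho_2$-quiet steps, each $y_t=m_1^t-|m_\nu^t|$ obeys $y_{t+1}\ge cy_t-C\varepsilon$ while it is positive. As $\varepsilon\le N^{-2/5}$, all these differences stay positive for $c\log N$ steps. ∎

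We now construct the input. First we define amplitudes $A_0,\dots,A_n$. Let $A_{\min}$ be the first backward iterate $f^{-j}(h)$ that is at most $P^{11}/\sqrt N$. Start from $A_0=m_*$ and apply $A\mapsto\max(A/2,A_{\min})$ until $A_{\min}$ is reached. Stay there for $P^7$ steps. Then apply $f$ until $A_n=h$. The descent and the ascent are geometric, so $n=P^7+O(\log N)$ and

$$
\sum_tA_t^2\le C,\qquad \sum_tA_t^{-1}\asymp P^{-4}\sqrt N,\qquad \sum_tA_t^{-2}\le CP^{-15}N. \tag{10}
$$

Since $A_t/2\le A_{t+1}\le f(A_t)$, (7) gives a unique $\bar\eta_t\in[0,2]$ with $g_{\bar\eta_t}(A_t)=A_{t+1}$. Define

$$
\theta_t=\frac{A_t\,g'_{\bar\eta_t}(A_t)}{A_{t+1}},\qquad \Pi_{j,t}=\theta_j\cdots\theta_{t-1},\qquad
b=\frac h{\sqrt N}\sum_{t<n}\frac{\Pi_{t+1,n}\,f(\bar\eta_t)}{A_{t+1}} .
$$

The function $xg_\eta'(x)/g_\eta(x)$ is smooth, positive, even, and equal to $1$ at $0$. Thus $|\log\theta_t|\le CA_t^2$, and $\Pi_{j,t}\asymp1$. During the stay at $A_{\min}$, the input $\bar\eta_t$ tends to $\eta_*>0$. Hence $b\asymp P^{-4}$. Nothing so far depends on the patterns.

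For a sign $\sigma$ and a memory $\chi$, put

$$
\psi_\sigma(\chi)=\sigma\,a\cdot\chi-\sqrt{|a|^2-(a\cdot\chi)^2}.
$$

Given the target $\chi_*$, define $\hat\eta_\sigma$ by

$$
g_{\hat\eta_\sigma}(h)=h-b\,\psi_\sigma(\chi_*). \tag{11}
$$

Since $b|a|=\tilde O(P^{-7/2})$, there is a solution $\hat\eta_\sigma=\eta_c+\tilde O(P^{-7/2})$.

Let $k_{\max}=\lfloor P^{25/4}\rfloor$. The *pulse* with sign $\sigma$ and duration $k\in\{1,\dots,k_{\max}\}$ is the input sequence

$$
\underbrace{\sigma\bar\eta_0,\dots,\sigma\bar\eta_{n-1},\ \hat\eta_\sigma}_{\text{preparation}},\qquad
\underbrace{\eta_c,\dots,\eta_c}_{\text{hold, }k\text{ steps}},\qquad
\underbrace{0,\dots,0}_{\text{rest, }P^3\text{ steps}}. \tag{12}
$$

It has at most $2P^7$ steps, and its values lie in $[-2,2]$.

**Theorem 1.** *Assume (2), with $N$ large. With probability at least $1-C/\log P$ over the patterns, the following holds for every target memory $\chi_*$ and every initial state. Apply successive pulses (12), with signs and durations chosen independently and uniformly. Then, for every $j\ge P^C$,*

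$$
\operatorname{Prob}\big[\text{the state after the $j$th pulse retrieves }\chi_*\big]\ge1-e^{-c\log^2P}.
$$

*The last probability is over the pulses and the independent noise.*

With $P=\max(p,\lceil\log N\rceil)$, the time needed is polynomial in $p$ and $\log N$. For fixed $p$, the regime of [3], the time to switch memories thus lies between $c\log N$ and $(\log N)^C$.

The patterns affect only one step of each pulse, through $a\cdot\chi_*$ and $|a|^2$ in (11). The first is determined by the number of active neurons in the target. The second equals $p+\sum_{i\ne j}J_{ij}$ and is the same for all targets.

## 3. Function of the common external input

We examine the three parts of a pulse in reverse order.

### 3.1 Without common input ($\eta^t=0$)

During the rest, an overlap that leads the others by a large enough factor wins. Put

$$
y=m_1-|m_2|,\qquad z=\max_{\nu\ge3}|m_\nu| .
$$

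**Lemma 3.** *There is a constant $K$ with the following property. Let $\rho\in\{\rho_1,\rho_2\}$, and suppose that $y\ge K\max(z,\rho)$ initially. After $P^3$ steps with zero input, all $\rho$-quiet, the state retrieves $e_1$.*

*Proof.* Let $Z=\sum_{\nu\ge3}m_\nu\xi^\nu$, $\tau^2=\langle Z^2\rangle$, and $f_\tau(x)=\operatorname{erf}\big(x/\sqrt{2(\Delta^2+\tau^2)}\big)$.

Replace the signs in $Z$ one at a time by Gaussians, as in Lindeberg's argument. Three moments agree, so the mean of a smooth function $F(Z)$ changes by at most $C\|F^{(4)}\|_\infty z^2\tau^2$. Apply this in (4) to $F(Z)=\frac12[f(Z+y)-f(Z-y)]$, whose fourth derivative is $O(y)$. Apply it also in (5). Since $m_1\pm m_2\ge y>0$, we obtain

$$
\Phi^0_1-|\Phi^0_2|\ge f_\tau(y)-Cyz^2,\qquad \max_{\nu\ge3}|\Phi^0_\nu|\le z\,[f_\tau'(y)+Cz^2].
$$

For $0<y\le2$ and $\tau\le2$, we have $f_\tau(y)/y\asymp1$ and $f_\tau(y)/y-f_\tau'(y)\ge cy^2$.

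Put $\kappa=z/y$ and $D=\rho/y+\varepsilon$. While $\kappa_t$ and $D_t$ are below a small constant, (9) gives

$$
\kappa_{t+1}\le(1-cy_t^2)\kappa_t+CD_t,\qquad y_{t+1}\ge cy_t. \tag{13}
$$

If also $y_t\le c_1/\sqrt p$ with $c_1$ small, then $\tau\le c_1$. In that case $f'(0)>\sqrt e$ gives $y_{t+1}\ge\frac32y_t$. By induction, for $t\le P^3$,

$$
y_t\ge\min\{(3/2)^ty_0,\ c/\sqrt p\},\qquad \sum_{s\le t}D_s\le \frac3K+CP^3\varepsilon,\qquad \kappa_t\le \frac CK+CP^3\varepsilon .
$$

For large $K$, these bounds maintain the smallness needed for (13).

After $O(\log N)$ steps we have $y_t^2\ge c/p$ and $D_t\le C\varepsilon$. For $t\ge P^3/2$, (13) then gives $\kappa_t\le Cp\varepsilon$, so $\tau\le Cp^{3/2}\varepsilon$.

By (4) and (9), each of $m_1\pm m_2$ now evolves by $u\mapsto f(u)+O(\varepsilon)$, starting above $c/\sqrt p$. Within $O(\log N)$ further steps, both equal $m_*+O(\varepsilon)$, and they stay there. Finally, $p^{3/2}\varepsilon=o(N^{-1/3})$. ∎

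Independent noise supplies the required lead with a probability that is polynomial in $1/P$.

**Lemma 4.** *Fix a constant $C_1\ge1$. If $y\ge-C_1\rho_1$ and $z\le C_1\rho_1$ at the start of the rest, then the state retrieves $e_1$ at its end with probability at least $P^{-C}$. Here $C$ also depends on $C_1$.*

*Proof.* Put $u=(K+1)C_1\rho_1$. Let $\mathbb Q$ be the law obtained by adding $u\xi_i^1$ to each $\zeta_i$ in the first step. Under $\mathbb Q$, that step obeys (8) and (9) with $m+ue_1$ in place of $m$. This vector satisfies the hypothesis of Lemma 3, whose proof uses only (9) and $|m|\le2$. The retrieval event $B$ therefore has $\mathbb Q(B)\ge1/2$.

The likelihood ratio of $\mathbb Q$ has second moment $\exp(Nu^2/\Delta^2)\le P^C$. By the Cauchy–Schwarz inequality, $\operatorname{Prob}(B)\ge\mathbb Q(B)^2P^{-C}$. ∎

### 3.2 With constant common input ($\eta^t=\eta_c$)

During the hold, an arbitrary state is reduced to one of three forms. Write $\Phi=\Phi^{\eta_c}$, and let $r_1>0$ be a sufficiently small constant. In particular, we require $2r_1<r_0$ and $h-2r_1\ge Kr_1$.

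**Lemma 5.** *Start from any state and apply $\eta_c$ for $P^3$ steps, all $\rho_1$-quiet. At some positive time, one of the following holds, up to a permutation and sign changes of the patterns:*

*(i) $\|m\|_\infty\le C\rho_1$;*

*(ii) $|m-\frac h2(e_1+e_2)|\le r_1$, $|m_1-m_2|\le C\rho_1$, and $z\le C\rho_1$;*

*(iii) $|m-he_1|\le r_1$.*

*Proof.* Let $\mathcal M$ consist of $0$, the points $\pm he_\mu$, and the points $\frac h2(\pm e_\mu\pm e_\nu)$ with $\mu\ne\nu$. These are fixed points of $\Phi$, at mutual distance at least $h/\sqrt2$. Bessel's inequality gives

$$
|\Phi(m)|^2\le|m|^2-\langle X^2-g(X)^2\rangle . \tag{14}
$$

By Lemma 1, $x^2-g(x)^2$ is nonnegative and vanishes only at $0,\pm h$.

We claim that the last average in (14) is at least $c$, uniformly in $p$, when $|m|\le2$ and $\operatorname{dist}(m,\mathcal M)\ge r_1$. Otherwise, take a sequence of such vectors along which it tends to zero. Make their coordinates nonnegative and decreasing, so that $m_\nu\le2/\sqrt\nu$. Pass to a subsequence along which the norm converges and each coordinate converges to some $\bar m_\nu$.

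By the central limit theorem, $X$ converges in law to $\sum_\nu\bar m_\nu\xi^\nu$ plus an independent Gaussian of variance $\lim|m|^2-|\bar m|^2$. The limit must be supported on $\{0,\pm h\}$. Hence the Gaussian is absent, and $\bar m$ is $0$, $he_1$ or $\frac h2(e_1+e_2)$. The convergence to $\bar m$ is then in norm, which is a contradiction.

By (9), (14) and $P^3\varepsilon=o(1)$, the state is farther than $r_1$ from $\mathcal M$ at no more than $C$ times. There are therefore $P^2$ consecutive times at which it is within $r_1$ of $\mathcal M$. Bessel's inequality also shows that $\Phi$ is $C$-Lipschitz. For small $r_1$, the state is thus near the same point of $\mathcal M$ at all these times.

If that point is $he_1$, we have (iii). If it is $0$, put $M=\|m\|_\infty$. Here $\langle g'(X)\rangle=g'(0)+O(r_1)$. If it is $\frac h2(e_1+e_2)$, put $M=\max(|m_1-m_2|,z)$. Here

$$
\langle g'(X)\rangle=\tfrac12[1+g'(0)]+O(r_1),\qquad |\Phi_1-\Phi_2|\le[g'(0)+Cr_1]\,|m_1-m_2|,
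$$

the second by (4). In both cases, (5) and (9) give $M_{t+1}\le(1-c)M_t+C\rho_1$. Since $P^2\gg\log N$, we reach (i) or (ii). ∎

To force outcome (i), we use the norm

$$
\|m\|_*=\max_{\mu\ne\nu}(|m_\mu|+|m_\nu|),
$$

which equals $h$ at every nonzero point of $\mathcal M$. Set $\beta=(P\log P)^{-6}$.

**Lemma 6.** *If $\|m\|_*\le h-\beta/4$, then (i) occurs within $C/\beta$ steps with input $\eta_c$, provided they are $\rho_1$-quiet.*

*Proof.* Suppose $\|m^t\|_*\le h-d$ with $\beta/4\le d\le r_0$. The function $u\mapsto\langle g(u+Z)\rangle$ is odd and increasing. So (4), Lemma 1(b) and (9) give

$$
\|m^{t+1}\|_*\le h-d-cd^2+C\varepsilon\le h-d-\tfrac c2d^2,
$$

because $\varepsilon=o(\beta^2)$. Within $C/\beta$ steps we reach $\|m\|_*\le h-r_0$, and this bound persists. Now apply Lemma 5. Outcomes (ii) and (iii) are excluded, and $P^3\le1/\beta$. ∎

### 3.3 With time-dependent common input

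The preparation amplifies the magnetizations of the patterns and adds them to the overlaps.

**Lemma 7.** *Suppose the state retrieves $\chi$ at the start of a pulse with sign $\sigma$. With probability at least $1-e^{-c\log^2P}$, the overlap at the end of the preparation is*

$$
m=\big[h-b\,\psi_\sigma(\chi_*)\big]\chi+\sigma b\,a+\tilde O(P^{-7}). \tag{15}
$$

*Proof.* Put $u^t=m^t/A_t-\chi$, so that $|u^0|\le CP^{-10}$. We use (6), (8), $|g_\eta''(x)|\le C|x|$ and $A_{t+1}\ge A_t/2$. While $|u^t|\le1$,

$$
u^{t+1}=\theta_tu^t+\frac{\sigma f(\bar\eta_t)\,a/\sqrt N+w^t}{A_{t+1}}+O\Big(A_t^2|u^t|^2+\varepsilon+\frac p{NA_{t+1}}\Big).
$$

Iterate this equation, using $\Pi_{j,t}\asymp1$ and (10).

The terms containing $a$ sum to $\tilde O(P^{-7/2})$. Each coordinate of $\sum_{j<t}\Pi_{j+1,t}w^j/A_{j+1}$ is subgaussian with variance proxy $CP^{-15}$, because the weights are deterministic. With the stated probability, this sum has norm $\tilde O(P^{-7})$ for all $t\le n$. The last two remainders also sum to $\tilde O(P^{-7})$.

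Since $\sum A_t^2\le C$, induction gives $|u^t|=\tilde O(P^{-7/2})$, and the quadratic remainders sum to $\tilde O(P^{-7})$. By the definition of $b$,

$$
m^n=h\chi+\sigma ba+\tilde O(P^{-7}).
$$

We may assume that the last step is $\rho_2$-quiet. Apply (6), (9) and (11) to it, using $g'_{\hat\eta_\sigma}(h)=1+\tilde O(P^{-7/2})$. ∎

The two signs together distinguish the target from every other memory.

**Lemma 8.** *For each memory $\chi\ne\chi_*$ there is a sign $\sigma$ with $b[\psi_\sigma(\chi)-\psi_\sigma(\chi_*)]\le-2\beta$.*

*Proof.* Put $\alpha=a\cdot\chi$ and $\alpha_*=a\cdot\chi_*$, and choose $\sigma$ opposite to the sign of $\alpha-\alpha_*$. Then

$$
\psi_\sigma(\chi)-\psi_\sigma(\chi_*)\le-|\alpha-\alpha_*|\Bigg(1-\frac{|\alpha+\alpha_*|}{\sqrt{|a|^2-\alpha^2}+\sqrt{|a|^2-\alpha_*^2}}\Bigg).
$$

If $\chi=-\chi_*$, the fraction vanishes. Otherwise $|a|^2=\alpha^2+\alpha_*^2+r^2$, with $r\ge1/\log P$ by (T3). By (T2), the denominator is then at least $(1+c\log^{-4}P)(|\alpha|+|\alpha_*|)$.

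By (T3), the right side is at most $-cP^{-2}\log^{-5}P$. Multiply by $b\asymp P^{-4}$. ∎

The hold converts this small difference into survival or erasure.

**Lemma 9.** *Start from (15) and apply $\eta_c$ for $k_{\max}$ steps, all $\rho_2$-quiet. Put $\omega=P^{-13/4}$.*

*(a) If $\chi=\chi_*$, then $|m^t-h\chi_*|\le\omega$ for all $t\le k_{\max}$.*

*(b) If $\chi\ne\chi_*$ and $\sigma$ is the sign in Lemma 8, then $\|m^t\|_*\le h-\beta/4$ for some $t\le C/\beta$.*

*Proof.* Let $\delta^t=m^t-h\chi$. Let $T$ be the first time with $|\delta^t|>\omega$, or $k_{\max}$ if there is none. Put $E_t=|\delta^t|^3+\varepsilon$. For $t<T$, (6) and (9) give

$$
\delta_\parallel^{t+1}=\delta_\parallel^t-\gamma|\delta^t|^2+O(E_t),\qquad
\delta_\perp^{t+1}=(1-2\gamma\delta_\parallel^t)\,\delta_\perp^t+O(E_t). \tag{16}
$$

In particular, $|\delta^T|\le2\omega$. Sum the first equation and use $k_{\max}\varepsilon=o(\omega^2)$. This gives $\sum_{t<T}|\delta^t|^2\le C\omega$, and hence $\sum_{t<T}E_t\le C\omega^2$.

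The variables $v_\pm=\delta_\parallel\pm|\delta_\perp|$ decouple (16). For $s\le t\le T$,

$$
v_\pm^t=v_\pm^s-\gamma\sum_{s\le j<t}(v_\pm^j)^2+O(\omega^2). \tag{17}
$$

By (15) and (17),

$$
v_-^0=b[\psi_\sigma(\chi)-\psi_\sigma(\chi_*)]+\tilde O(P^{-7}),\qquad v_+^t\le\tilde O(P^{-7/2})=o(\omega). \tag{18}
$$

Also $v_-\le v_+$ and $|\delta|\le\max|v_\pm|\le\sqrt2|\delta|$. Thus $|\delta^T|>\omega$ is possible only if $v_-^T<-\omega$.

(a) Here $v_-^0=o(\omega^2)$. Since $k_{\max}\omega^2=o(1)$, induction in (17) gives $|v_-^t|\le C\omega^2$ for $t\le T$. The state therefore never leaves the ball of radius $\omega$.

(b) Here $v_-^0\le-\beta$, and $\omega^2=o(\beta)$. Suppose $v_-^s\le-x$ with $x\ge\beta$. By (17), $v_-^t\le-x/2$ for $s\le t\le T$. A second use of (17) gives $v_-^t\le-2x$ once $t-s\ge8/(\gamma x)$. Summing these doubling times yields $T\le C/\beta<k_{\max}$. Hence $v_-^T<-\omega$.

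For $t\le T$ we have

$$
\|m^t\|_*=h+v_+^t-\big(|\delta_\perp^t|-\|\delta_\perp^t\|_\infty\big). \tag{19}
$$

If $v_+^t\le-\beta/4$ for some $t\le T$, we are done. Otherwise, $v_-^t\le-\beta/2$ gives $|\delta_\perp^t|\ge\beta/8$ throughout, and $|\delta_\perp^T|\ge\omega/3$.

By (16), the unit vector along $\delta_\perp$ then moves by at most $C\sum_tE_t/\beta=\tilde O(P^{-1/2})$. By (15), it starts within $\tilde O(P^{-3})$ of $\sigma a_\perp/|a_\perp|$. The vector $a_\perp$ has at least two coordinates of modulus at least $1/\log P$, and none above $\log P$. Consequently,

$$
\|\delta_\perp^T\|_\infty\le(1-c\log^{-4}P)\,|\delta_\perp^T| .
$$

Equations (18) and (19) now give

$$
\|m^T\|_*\le h+\tilde O(P^{-7/2})-c\,\omega\log^{-4}P\le h-\beta/4 .\qquad∎
$$

### 3.4 Stochastic transition to the target

*Proof of Theorem 1.* Fix typical patterns, using Lemma 2.

The duration of the hold is uniform and independent of the noise. Suppose that a hold of full length would visit a given set at some positive time with probability at least $1/2$. Then the actual hold ends in that set with probability at least $1/(2k_{\max})$. We use this observation in the first two of the following three steps.

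*Step 1. From any state, one pulse ends in retrieval of some memory with probability at least $P^{-C}$.*

Whatever the preparation does, Lemma 5 applies to the hold with probability $1-o(1)$. So the hold ends in (i), (ii) or (iii) with probability at least $1/(2k_{\max})$. During the rest, apply Lemma 4 in cases (i) and (ii), and Lemma 3 in case (iii).

*Step 2. From a state retrieving $\chi\ne\chi_*$, one pulse ends in retrieval of $\chi_*$ with probability at least $P^{-C}$.*

The pulse has the sign of Lemma 8 with probability $1/2$. Given this sign, Lemmas 7, 9(b) and 6 show that, with probability $1-o(1)$, outcome (i) occurs within $C/\beta<k_{\max}$ steps of a full hold. Condition (i) is invariant under permutations and sign changes. We may therefore take $\chi_*=e_1$ and apply Lemma 4.

*Step 3. From a state retrieving $\chi_*$, every pulse ends in retrieval of $\chi_*$ with probability at least $1-e^{-c\log^2P}$.*

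With this probability, (15) holds and all steps are $\rho_2$-quiet. Lemma 9(a) keeps the overlap near $h\chi_*$ during the hold. Lemma 3, with $\rho=\rho_2$, restores retrieval during the rest.

Let $\pi_j$ be the probability that the state after $j$ pulses does not retrieve $\chi_*$. The three steps and the Markov property give a constant $C_2$ such that

$$
\pi_{j+2}\le(1-P^{-C_2})\,\pi_j+2e^{-c\log^2P}.
$$

Hence

$$
\pi_j\le\exp\big(-P^{-C_2}\lfloor j/2\rfloor\big)+2P^{C_2}e^{-c\log^2P}.
$$

For $j\ge P^{C_2+1}$, this is the asserted bound with a smaller $c$. ∎

## 4. Conclusion

We have shown that a common external input can select any memory of the Hopfield model under assumption (2). It needs no cross-correlation connections, no feedback, and no knowledge of the initial state. Since the initial state is arbitrary, it also removes mixture states, and successive pulse trains retrieve the memories in any desired order. The common input erases the unwanted memories, while the independent noise proposes new ones. These transitions are absent from the macroscopic description because they take at least of order $\log N$ steps.

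The result is asymptotic, and the input is a designed random process rather than the Gaussian common noise of [3]. The proof does not cover $\Delta=0$ or the remaining retrieval range $\sqrt{2/(\pi e)}\le\Delta<\sqrt{2/\pi}$.

We have not optimized the exponent $1/30$, but addressing all memories by their magnetizations cannot extend beyond the exponent $1/4$. Indeed, if two patterns have equal magnetization, exchanging them preserves both $J$ and the law of the patterns given $a$. From a fixed initial state, an input that depends on the patterns only through $a$ then retrieves either one with average probability at most $1/2$. By the birthday bound, such ties are typical when $p\gg N^{1/4}$. Whether other features of the patterns can serve as addresses at higher load remains open.
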